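# Model Risk in Mean-Variance Optimization: A Short Proof by Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected gap between the in-sample and out-of-sample utility of the unconstrained mean-variance portfolio built from the sample mean and sample covariance matrix. Stefanovits, Schubiger and Wüthrich gave a closed formula for this gap. It holds for $n$ assets and $m>n+4$ observations from a normal variance mixture, with one mixing variable common to the whole sample, whenever both utilities are integrable. Their proof quotes the second moments of the inverse Wishart distribution. We prove the same theorem by regressing one asset on a constant and the other assets. The only distribution theory needed is the independence of orthogonal components of a Gaussian vector and two inverse moments of a chi-squared variable.

**Keywords:** portfolio optimization; model risk; estimation uncertainty; normal variance mixture; least squares

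## 1. Introduction

An investor who estimates the mean $\mu$ and the covariance matrix $\Sigma$ of the asset returns, and then maximizes the estimated mean-variance utility, holds the portfolio

$$\hat w=\frac{1}{2\kappa}\hat\Sigma^{-1}\hat\mu ,$$

where $\kappa>0$ is the risk aversion. On average this portfolio looks better in the sample than it really is. The main theorem of Stefanovits, Schubiger and Wüthrich [1, Theorem 2] gives the exact size of the gap in a normal variance mixture model with $m>n+4$ observations. Our aim is a short, self-contained proof of that theorem. The difficulty lies in the true variance $\hat w'\Sigma\hat w$, which contains $\hat\Sigma^{-1}$ twice. We first recall how such expressions have been handled.

One approach separates $\hat\mu$ from $\hat\Sigma$. For Gaussian data the two are independent and $\hat\Sigma$ is a scaled Wishart matrix, so the first two moments of its inverse suffice. Kan and Zhou [2] obtain the expected out-of-sample utility in this way. The proof in [1] does the same conditionally on the mixing variable. It takes the moments from Haff [3], whose method is integration by parts against the Wishart density. The analogous computation for discriminant coefficients goes back to Das Gupta [4].

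Haff's identity can be avoided by block inversion and rotation invariance. Sellke and Yin [5, Section 3] give a self-contained account for the first inverse moment. Rice [6] uses block inversion for the out-of-sample variance of the minimum variance portfolio. Neither paper treats the theorem of [1], but their arguments can be assembled into a proof of it. This is the simplest earlier route known to us, and we use it as our benchmark.

A further line of work determines entire sampling distributions, starting from Wishart theory. In particular, the law of a single estimated weight is known; see Bodnar and Okhrin [7], and Javed *et al.* [8] for its moments. Bodnar *et al.* [9] give joint stochastic representations for efficient portfolios.

Finally, portfolio weights have long been linked to regression. Stevens [10] expresses each optimal holding through the regression of that asset on the others. Britten-Jones [11] bases exact tests for the weights on least squares. Gibbons *et al.* [12] use the fact that the conditional variance of a regression intercept is governed by the squared sample Sharpe ratio of the regressors.

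Our contribution is to combine the facts from [10] and [12] into a proof that never separates $\hat\mu$ from $\hat\Sigma$. After standardizing the data, each weight is an intercept divided by a residual sum of squares. Given the other assets, it is a function of three independent scalars. The mean square of the weight then reduces to the expected in-sample utility with one asset removed, which the same formula supplies. The theorem and the individual regression facts are not new. We are not aware of an earlier proof of the theorem along these lines.

**Organization of the paper.** Section 2 fixes the model. Section 3 treats a single portfolio weight in Propositions 1 and 2. Section 4 states the result as Theorem 3 and compares the proofs. All proofs are in Appendix 1, and Appendix 2 records the two Gaussian facts they use.

## 2. General Definitions

Let $n\ge1$, $\mu\in\mathbb R^n$ and $\kappa>0$. Let $\Sigma=BB'$ with $B\in\mathbb R^{n\times n}$ non-singular, and write $\theta^2=\mu'\Sigma^{-1}\mu$. As in [1], the $m>n$ observed return vectors are

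$$R_t=\mu+\sqrt W\,BZ_t,\qquad t=1,\dots,m. \tag{1}$$

Here $Z_1,\dots,Z_m$ are i.i.d. $\mathcal N(0,I_n)$, and $W$ is an almost surely positive random variable, independent of them, with $E[W]=1$.

**Remark 1.** *The same $W$ multiplies all observations; see [1, Remark 5(i)]. The normalization $E[W]=1$ makes $\Sigma$ the covariance matrix of $R_t$ and plays no part in the proof.*

The estimators are

$$\hat\mu=\frac1m\sum_{t=1}^mR_t,\qquad \hat\Sigma=\frac1{m-1}\sum_{t=1}^m(R_t-\hat\mu)(R_t-\hat\mu)'.$$

The true and estimated utilities of a portfolio $w\in\mathbb R^n$ are

$$U(w)=\mu'w-\kappa\,w'\Sigma w,\qquad \hat U(w)=\hat\mu'w-\kappa\,w'\hat\Sigma w .$$

The matrix $\hat\Sigma$ is almost surely invertible (see Appendix 1.3), so $\hat U$ is maximized at $\hat w=\hat\Sigma^{-1}\hat\mu/(2\kappa)$. The loss function of [1] is

$$L=E\big[\hat U(\hat w)-U(\hat w)\big]. \tag{2}$$

Its definition in [1] requires $\hat U(\hat w)$ and $U(\hat w)$ to be integrable.

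Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1\in\mathbb R^m$ is the vector of ones, and $p=m-n$.

## 3. Analysis of a Single Portfolio Weight

We arrange the data by asset, so that $x_j\in\mathbb R^m$ is the series of asset $j$. Suppose that $\mathbf 1,x_1,\dots,x_n$ are linearly independent. Define the means $\bar x_j=\mathbf 1'x_j/m$, the centered series $y_j=x_j-\bar x_j\mathbf 1$, and their invertible Gram matrix $S=(y_i'y_j)_{i,j}$. With $\bar x=(\bar x_1,\dots,\bar x_n)'$, set

$$v=S^{-1}\bar x,\qquad g=\sum_{i=1}^nv_iy_i .$$

Up to a factor, $v$ is the estimated portfolio and $g$ is its centered return series. The equation $Sv=\bar x$ reads $y_i'g=\bar x_i$ for all $i$. Hence

$$\mathbf 1'g=0,\qquad x_i'g=\bar x_i\quad(i=1,\dots,n),\qquad |g|^2=\bar x'v. \tag{3}$$

Now leave out asset $j$. We use the following notation:

(i) $g_j$ is the vector $g$ computed from the other $n-1$ assets, with $g_1=0$ if $n=1$;

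(ii) $V_j$ is the $n$-dimensional span of $\mathbf 1$ and the $x_i$ with $i\ne j$, so that $g_j\in V_j$;

(iii) $r_j\neq0$ is the orthogonal projection of $x_j$ on $V_j^\perp$.

The first result is deterministic (see Appendix 1.1).

**Proposition 1.** *If $\mathbf 1,x_1,\dots,x_n$ are linearly independent, then for every $j$*

$$v_j=\frac{\bar x_j-g_j'x_j}{|r_j|^2}. \tag{4}$$

**Remark 2.** *The numerator is the intercept in the least squares regression of $x_j$ on $\mathbf 1$ and the other assets. The denominator is the residual sum of squares. Thus (4) is the sample version of the formula of Stevens [10].*

The three terms in (4) depend on $x_j$ through three orthogonal components. For Gaussian data this gives every moment we need (see Appendix 1.2).

**Proposition 2.** *Let $m>n+4$ and $\nu\in\mathbb R^n$. Let $x_1,\dots,x_n$ be independent with $x_j\sim\mathcal N(\nu_j\mathbf 1,I_m)$, and set $s=|\nu|^2+n/m$. Then*

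$$E[v]=\frac{\nu}{p-2},\qquad E[\bar x'v]=\frac{s}{p-2},\qquad E\big[|v|^2\big]=\frac{(m-2)\,s}{(p-1)(p-2)(p-4)} .$$

## 4. Analysis of the Loss Function

For $m>n+4$ put

$$\alpha=\frac{m-1}{m-n-2},\qquad \beta=\frac{(m-1)(m-2)}{(m-n-1)(m-n-4)} .$$

These are the constants $\alpha(m-1,n)$ and $\beta(m-1,n)$ of [1]. The next result is Theorem 2 of [1], with its integrability requirement made explicit (see Appendix 1.3).

**Theorem 3.** *Assume model (1) and $m>n+4$. If $\hat U(\hat w)$ and $U(\hat w)$ are integrable, then*

$$L=\frac{\alpha}{4\kappa}\left\{\frac nm\big(1+\beta E[W^{-1}]\big)+\big(\beta E[W^{-2}]-E[W^{-1}]\big)\,\mu'\Sigma^{-1}\mu\right\}. \tag{5}$$

*For $\mu\ne0$, integrability holds if and only if $E[W^{-2}]<\infty$. For $\mu=0$, it holds if and only if $E[W^{-1}]<\infty$, and the second summand in (5) is read as zero.*

**Remark 3.** *The condition $m>n+4$ cannot be relaxed. For $n<m\le n+4$, the conditional laws (A1) below give $E[v_j^2]\ge E[\bar x_j^2]\,E[|r_j|^{-4}]=\infty$. Hence $E[\hat w'\Sigma\hat w]=\infty$ by (A3). Since $U(w)\le\theta^2/(2\kappa)-\kappa\,w'\Sigma w/2$ for all $w$, we get $E[U(\hat w)]=-\infty$.*

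**Remark 4.** *The proof in [1] rests on two quoted results: the joint law of $(\hat\mu,\hat\Sigma)$ and Haff's inverse moments (Propositions 7 and 8 there). We use neither. Table 1 compares our proof with the block inversion route described in the introduction. Both proofs standardize the data and condition on $W$. Keeping the constant among the regressors removes three of the six further steps, and leaves only scalars to be averaged.*

**Table 1.** The steps of the two elementary proofs.

| Block inversion route | Present proof |
|---|---|
| Rotate the observations to show that $S$ is Wishart and independent of $\bar x$. | Not needed. |
| Rotate the assets to show that $E[S^{-1}]$ and $E[S^{-2}]$ are multiples of $I_n$. | Not needed. |
| Invert $S$ in blocks. | One projection (Proposition 1). |
| Condition on $n-1$ assets and find the joint law of the Schur complement and the vector of slopes. | Same conditioning, with three independent scalars. |
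| Insert the first moment for $n-1$ assets. | Same. |
| Average the resulting linear and quadratic forms over $\bar x$. | No separate step, since $\bar x_j$ is one of the three scalars. |

## Appendix

### 1. Proofs

#### 1.1. Proof of Proposition 1

By (3), applied with and without asset $j$, the vector $g-g_j$ is orthogonal to $\mathbf 1$ and to every $x_i$ with $i\neq j$. So it lies in $V_j^\perp$. By construction it differs from $v_jx_j$ by an element of $V_j$. Projecting on $V_j^\perp$ gives

$$g-g_j=v_jr_j .$$

Take the inner product with $x_j$. Since $x_j'g=\bar x_j$ and $x_j'r_j=|r_j|^2$, we obtain (4). $\square$

#### 1.2. Proof of Proposition 2

Each $x_j$ has a density, so it almost surely avoids the proper subspace spanned by $\mathbf 1,x_1,\dots,x_{j-1}$. Thus Proposition 1 applies almost surely, for any $m>n$.

Fix $j$ and condition on the $x_i$ with $i\ne j$. This fixes $g_j$ and $V_j$ and leaves the law of $x_j$ unchanged. The subspaces $\mathbb R\mathbf 1$, $\mathbb Rg_j$ and $V_j^\perp$ are mutually orthogonal, and the mean of $x_j$ lies in the first. By Appendix 2(i), the variables

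$$\bar x_j\sim\mathcal N(\nu_j,1/m),\qquad g_j'x_j\sim\mathcal N(0,|g_j|^2),\qquad |r_j|^2\sim\chi^2_p \tag{A1}$$

are conditionally independent, with the conditional laws shown.

We argue by induction on $n$, with $m$ fixed. Put $s_j=E[\bar x_j^2]=\nu_j^2+1/m$, so that $\sum_js_j=s$. By (3) and the second formula of the proposition for $n-1$ assets,

$$E\big[|g_j|^2\big]=\frac{s-s_j}{p-1}.$$

For $n=1$ this holds because both sides vanish. From (4), (A1) and Appendix 2(ii) we now read off

$$E[v_j^2]=\frac{s_j+E[|g_j|^2]}{(p-2)(p-4)},\qquad E[v_j]=\frac{\nu_j}{p-2},\qquad E[\bar x_jv_j]=\frac{s_j}{p-2}. \tag{A2}$$

The first of these expectations is finite, so the other two exist by the Cauchy–Schwarz inequality. The second is the claimed formula for $E[v]$. Summing the third over $j$ gives $E[\bar x'v]$. Summing the first gives $E[|v|^2]$, because

$$\sum_{j=1}^n\Big(s_j+\frac{s-s_j}{p-1}\Big)=s\Big(1+\frac{n-1}{p-1}\Big)=\frac{(m-2)\,s}{p-1}.\qquad\square$$

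#### 1.3. Proof of Theorem 3

Put $\nu=W^{-1/2}B^{-1}\mu$, so that $R_t=\sqrt W\,B(\nu+Z_t)$ and $|\nu|^2=\theta^2/W$. Let $x_1,\dots,x_n$ be the columns of the matrix with rows $(\nu+Z_t)'$. Given $W$, they are distributed as in Proposition 2, with $s=n/m+\theta^2/W$.

We have $\hat\mu=\sqrt W B\bar x$ and $(m-1)\hat\Sigma=W\,BSB'$. Hence $\hat\Sigma$ is almost surely invertible and

$$B'\hat w=\frac{m-1}{2\kappa\sqrt W}\,v. \tag{A3}$$

Using $\hat U(\hat w)=\hat\mu'\hat w/2$ and $\mu=\sqrt WB\nu$, we get

$$4\kappa\,\hat U(\hat w)=(m-1)\,\bar x'v,\qquad 4\kappa\,U(\hat w)=2(m-1)\,\nu'v-\frac{(m-1)^2}{W}\,|v|^2 .$$

Proposition 2 now yields

$$\begin{aligned}
4\kappa\,E\big[\hat U(\hat w)\mid W\big]&=\alpha\Big(\frac nm+\frac{\theta^2}{W}\Big),\\
4\kappa\,E\big[U(\hat w)\mid W\big]&=\frac{2\alpha\theta^2}{W}-\frac{\alpha\beta}{W}\Big(\frac nm+\frac{\theta^2}{W}\Big).
\end{aligned} \tag{A4}$$

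Both utilities are bounded on one side, since $\hat U(\hat w)\ge\hat U(0)=0$ and $U(\hat w)\le\max U=\theta^2/(4\kappa)$. By Tonelli's theorem, each is therefore integrable exactly when its conditional expectation is.

The right-hand sides of (A4) are polynomials in $1/W$. Their degrees are one and two if $\mu\ne0$, and zero and one if $\mu=0$. This gives the stated integrability criteria. When they hold, subtracting the two lines of (A4) and taking expectations gives (5). $\square$

### 2. Gaussian and Chi-Squared Distributions

(i) Let $x\sim\mathcal N(a,I_m)$. Its projections on mutually orthogonal subspaces are jointly Gaussian and uncorrelated, hence independent. If a subspace has dimension $p$ and is orthogonal to $a$, the coordinates of the projection in an orthonormal basis are i.i.d. $\mathcal N(0,1)$. Its squared norm is therefore $\chi_p^2$.

(ii) Let $Q\sim\chi^2_p$, with density proportional to $t^{p/2-1}e^{-t/2}$. The gamma integral gives $E[Q^{-k}]=2^{-k}\,\Gamma(p/2-k)/\Gamma(p/2)$ for $p>2k$, and $E[Q^{-k}]=\infty$ otherwise. For $p>4$ this means

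$$E[Q^{-1}]=\frac1{p-2},\qquad E[Q^{-2}]=\frac1{(p-2)(p-4)} .$$
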